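# A proximal interior point method for a Lavrentiev-regularized parabolic control problem with improved dependence on the regularization parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear-quadratic parabolic optimal control problem in $N$ space dimensions is considered. Its two-sided state constraints are regularized with a Lavrentiev parameter $0<\varepsilon\le1$. An interior point method in function space is constructed whose iterates converge linearly in $L^2$ with the factor $(1-c\,\varepsilon^\beta)^{1/2}$. After a fixed number of smoothing steps, they converge in $L^\infty$ with the same factor. An iteration takes $O(\ln(2/\varepsilon))$ exact Newton steps on average. Here $\beta=1/2$ for $N=1$, and $\beta$ is any number between $(N+2)/(N+6)$ and $1$ for $N\ge2$. Neither strict complementarity nor a good initial guess is needed. In contrast, methods that follow the central path with bounded pointwise ratios of the slacks need at least a constant multiple of $1/\varepsilon$ steps in the worst case over the bounds.

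**Keywords** Parabolic optimal control, state constraints, Lavrentiev regularization, interior point method, proximal point method, complexity.

**AMS subject classification** 49M15, 49M37, 90C51

## 1. Introduction

This paper studies how the number of Newton steps of an interior point method for a state-constrained parabolic control problem depends on the regularization of the constraints.

The Lavrentiev regularization [7] replaces bounds on the state $y$ by bounds on $w=y+\varepsilon u$, where $u$ is the control. Prüfert and Tröltzsch [10, Theorem 6.9], following the elliptic theory in [11], obtained the estimate $\|w^k-\bar w\|_{L^\infty}\le c\,\sigma^{k/2}$ for a short-step method started close to the central path. The dependence of $\sigma$ on $\varepsilon$ is not quantified there. Moreover, $\sigma$ involves an $L^2\to L^\infty$ operator norm that the underlying regularity theorem controls only for $N=1$. Since $\varepsilon$ is meant to be small, this dependence decides how fast the method is.

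Later work improved the asymptotic speed for fixed data. Superlinear convergence of interior point methods for control constraints was shown under non-degeneracy conditions by Schiela and Weiser [15] and by M. and S. Ulbrich [16]. Wachsmuth [17] proved global and eventually superlinear convergence of a semismooth Newton method. These results do not count the steps as the regularization vanishes. For pure state constraints, we mention the barrier method of Schiela [14] and the complexity estimates of Kruse and Ulbrich [5] and of Azmi and De Marchi [1], which rest on other approximations of the constraints.

The best explicit linear rate that we know for the regularized problem comes from first-order theory. The reduced Hessian has condition number $O(\varepsilon^{-2})$, so the accelerated projected gradient method [8] gains a digit in $O(\varepsilon^{-1})$ steps. Section 7 shows that short-step path-following cannot lower this exponent, although its steps are more expensive.

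We lower it in every dimension. By Theorem 6.5, for $0<\varepsilon\le1$ an accuracy $\tau$ is reached in

$$O\Big(\varepsilon^{-\beta}\,\ln\frac2\varepsilon\,\ln\frac{2}{\varepsilon\tau}\Big)$$

exact Newton steps. One can take $\beta=1/2$ for $N=1$, any $\beta>1/2$ for $N=2$, any $\beta>5/9$ for $N=3$, and some $\beta<1$ for every $N$. The Newton systems have the same form as those in [10]. The target and the bounds enter only through a logarithm of their size.

The method combines several known ideas:

- The outer iteration is a proximal point method [13]. Proximal and barrier terms have been combined in finite dimensions by Friedlander and Orban [4], Pougkakiotis and Gondzio [9], and Laude [6].
- The barrier equation is solved pointwise, as in the control reduced method [18].
- The corrector and the way of counting its steps adapt the path-following scheme of Dvurechensky and Nesterov [3].
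- Smoothing steps are used in [16].

What is new is the proximal metric, which comes from a splitting of the inverse Hessian, and the resulting count. With a step parameter $h$, the proximal terms reduce the condition number of each subproblem by a factor of order $h^2$. An energy estimate shows that the slacks change substantially only on a set whose measure is $O(h^2)$ on average. By parabolic smoothing, such a set hardly affects the Newton operator if $h$ is a small multiple of $\varepsilon^\beta$.

Section 2 states the problem. Sections 3 and 4 provide estimates for the state equation and the reduced Hessian, and Section 5 treats the barrier. Section 6 contains the algorithm and the main theorem. The lower bound for short-step methods is proved in Section 7.

## 2. Problem setting

We consider the problem

$$\text{(P)}\qquad \min\ \frac12\|y(T)-y_d\|_{L^2(\Omega)}^2+\frac\kappa2\|u\|_{L^2(Q)}^2$$

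subject to

$$y_t-\nabla\cdot(A\nabla y)+c_0y=u\ \text{ in }Q,\qquad \partial_ny+\alpha y=0\ \text{ on }\Sigma,\qquad y(0)=0\ \text{ in }\Omega \tag{1}$$

and to $y_a\le y+\varepsilon u\le y_b$ a.e. in $Q$.

Here $\Omega\subset\mathbb R^N$ is a bounded $C^{1,1}$-domain, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The matrix $A(x)$ is symmetric and uniformly elliptic with entries in $C^{1,\gamma}(\bar\Omega)$, and $\partial_n$ is the conormal derivative. We assume $c_0\in L^\infty(Q)$, $0\le\alpha\in L^\infty(\Sigma)$, $\kappa>0$ and $0<\varepsilon\le1$. The target $y_d$ belongs to $L^2(\Omega)$. The bounds belong to $L^\infty(Q)$ and satisfy $y_a<y_b$ a.e.

Throughout, we fix a real number $r$ and the exponent $\beta$ by

$$r\ge2,\qquad r>\frac N2+1,\qquad \beta=\frac r{r+2}. \tag{2}$$

For $N=1$, the choice $r=2$ gives $\beta=1/2$. For $N\ge2$, every $\beta\in(\frac{N+2}{N+6},1)$ occurs.

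**Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, and $\|\cdot\|_p$ for the norm of $L^p(Q)$. Functions are identified with multiplication operators, and $1_E$ is the indicator function of a set $E$. The constants $C,C_1,C_2,c_*$ depend only on $\Omega,T,A,c_0,\alpha,\kappa,r$. They do not depend on $\varepsilon,y_d,y_a,y_b$.

## 3. Estimates for the state equation

Let $Gu=y$ and $Su=y(T)$, where $y$ is the weak solution of (1). These operators are bounded from $L^2(Q)$ to $L^2(Q)$ and $L^2(\Omega)$, respectively. Their adjoints are solution operators of the adjoint equation, which has the form (1) after reversal of time. We use the following known result; see [2], [12] and [10, Theorem 3.4].

**Theorem 3.1.** *The weak solution of (1) with right-hand side $f\in L^r(Q)$ and initial value $y_0\in C(\bar\Omega)$ belongs to $C(\bar Q)$, and $\|y\|_\infty\le C(\|f\|_r+\|y_0\|_{C(\bar\Omega)})$.*

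For $2\le p\le\infty$, define $p^+$ by $1/p^+=\max\{0,1/p-1/r\}$. Put $B=(\kappa I+S^*S)^{-1}$.

**Corollary 3.2.** *For $2\le p\le\infty$, the operators $G$, $G^*$ and $S^*S$ are bounded from $L^p(Q)$ to $L^{p^+}(Q)$, and $B$ is bounded in $L^p(Q)$.*

*Proof.* By Theorem 3.1, the first three operators are bounded from $L^r$ to $L^\infty$. By duality, they are bounded from $L^1$ to $L^{r/(r-1)}$. The Riesz–Thorin theorem gives the first claim. The second follows by inserting $Bf\in L^2$ finitely many times into $Bf=\kappa^{-1}(f-S^*SBf)$. □

**Lemma 3.3.** *The inverse $D=(G+\varepsilon I)^{-1}$ exists in $L^2(Q)$, and $\|D\|\le e^{\omega T}/\varepsilon$ with $\omega=\|c_0\|_\infty$.*

*Proof.* Let $y=Gu$ and $w=y+\varepsilon u$. Testing (1) with $e^{-2\omega t}y$ gives $(e^{-2\omega t}u,y)\ge0$. Hence $\varepsilon\|e^{-\omega t}u\|\le\|e^{-\omega t}w\|$, which yields injectivity and the bound. For surjectivity, solve (1) with the coefficient $c_0+1/\varepsilon$ and the right-hand side $w/\varepsilon$, and put $u=(w-y)/\varepsilon$. □

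## 4. Mixed control-state constraints

In the variable $w=(G+\varepsilon I)u$, problem (P) reads

$$\min F(w)=\frac12\|SDw-y_d\|^2_{L^2(\Omega)}+\frac\kappa2\|Dw\|^2,\qquad y_a\le w\le y_b .$$

The Hessian of $F$, its inverse, and the unconstrained minimizer are

$$H=D^*(\kappa I+S^*S)D,\qquad M=H^{-1}=(G+\varepsilon I)B(G+\varepsilon I)^*,\qquad w_c=(G+\varepsilon I)BS^*y_d .$$

Thus $\nabla F(w)=H(w-w_c)$. We write $\|w\|_H=(Hw,w)^{1/2}$ and note that $\kappa\|Dw\|^2\le\|w\|_H^2$.

There is a unique solution $\bar w$, with optimal control $\bar u=D\bar w$. The multiplier $\bar\eta=-\nabla F(\bar w)\in L^2(Q)$ satisfies

$$\bar w=w_c-M\bar\eta,\qquad \bar\eta\,(w-\bar w)\le0\ \text{ a.e., for all feasible }w. \tag{3}$$

We split $M$ in two ways:

$$\rho=\frac{e^{-2\omega T}\varepsilon^2}{2(\kappa+\|S\|^2)},\quad K=M-\rho I,\qquad\qquad \rho_0=\frac{\varepsilon^2}\kappa,\quad K_0=M-\rho_0I .$$

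**Lemma 4.1.**

(a) *We have $\|H\|\le1/(2\rho)$, $K\ge\rho I$ and $\|K\|\le C$. Hence $\langle d,d'\rangle=(Kd,d')$ is an equivalent inner product on $L^2(Q)$. Its norm is denoted by $|\cdot|_K$.*

(b) *For all measurable $E\subset Q$ and all $d\in L^2(Q)$,*

$$\|1_EKd\|^2\le C_1\big(\rho+|E|^{2/r}\big)\,|d|_K^2 .$$

(c) *For $2\le p\le\infty$, we have $\|K_0d\|_{p^+}\le C\|d\|_p$, where $C$ may also depend on $p$.*

*Proof.* Part (a) follows from Lemma 3.3 and the formula for $M$.

For (b), Corollary 3.2 and Hölder's inequality give $\|1_EG\|\le C|E|^{1/r}$. Since $0\le K\le M$,

$$\|1_EK^{1/2}\|^2=\|1_EK1_E\|\le\|1_EM1_E\|\le\kappa^{-1}\big(\varepsilon+C|E|^{1/r}\big)^2 .$$

Part (c) follows from Corollary 3.2 and the identity $K_0=GB(G+\varepsilon I)^*+\varepsilon BG^*-\rho_0S^*SB$. □

## 5. The barrier in function space

At a point of $Q$, let $s_a=w-y_a$ and $s_b=y_b-w$ be the slacks, and let $b(w)=-\ln s_a-\ln s_b$. Primes denote derivatives with respect to the scalar argument.

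For $\lambda,\mu>0$, the map $w\mapsto w+\lambda\mu b'(w)$ is an increasing diffeomorphism of $(y_a,y_b)$ onto $\mathbb R$. We define $P=P_{\lambda,\mu}$ by

$$P(v)=\mu b'(w),\qquad\text{where }\ w+\lambda\mu b'(w)=v. \tag{4}$$

Then $w=v-\lambda P(v)$ is strictly feasible for every $v$. The evaluation of $P$ amounts to solving a scalar cubic equation.

**Lemma 5.1.** *We have $0<P'(v)\le\min\{1/\lambda,\ \mu b''(w)\}$. If $P'(v)z^2\le\mu/400$, then $|P'(v+z)-P'(v)|\le P'(v)/8$.*

*Proof.* Differentiation gives

$$P'=\frac{\mu b''}{1+\lambda\mu b''},\qquad P''=\frac{\mu b'''}{(1+\lambda\mu b'')^3}.$$

Since $|b'''|\le2(b'')^{3/2}$, the function $(P')^{-1/2}$ is Lipschitz with constant $\mu^{-1/2}$. Under the assumption on $z$, the ratio $P'(v+z)/P'(v)$ therefore lies between $1.05^{-2}$ and $0.95^{-2}$. □

As $P$ is Lipschitz and vanishes at $(y_a+y_b)/2$, it maps $L^2(Q)$ into itself.

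For strictly feasible $w,\tilde w$, we measure the change of the slacks by

$$g(w,\tilde w)=(b'(w)-b'(\tilde w))(w-\tilde w)=\sum_{j\in\{a,b\}}\frac{(s_j-\tilde s_j)^2}{s_j\tilde s_j}.$$

**Lemma 5.2.** *Let $\tilde w$ be strictly feasible.*

(a) *If $w$ is feasible, then $b'(\tilde w)(w-\tilde w)\le1$.*

(b) *If $w$ is strictly feasible, then $b'(\tilde w)(w-\tilde w)\le g(w,\tilde w)^{1/2}$.*

(c) *If $g(w,\tilde w)\le1/2$, then $b''(w)\le4b''(\tilde w)$ and $b''(w)(w-\tilde w)^2\le2g(w,\tilde w)$.*

*Proof.* We have $b'(\tilde w)(w-\tilde w)=\sum_j(1-s_j/\tilde s_j)$, and at most one summand is positive. That summand is at most $1$. It is also at most $(\tilde s_j-s_j)/\sqrt{s_j\tilde s_j}$, because $s_j<\tilde s_j$. In (c), both ratios $s_j/\tilde s_j$ lie in $[1/2,2]$, which gives the two estimates. □

Together with (3), part (a) shows that for strictly feasible $w$ and $\eta=\mu b'(w)$,

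$$(\eta-\bar\eta)(w-\bar w)\ge-\mu\quad\text{a.e. in }Q. \tag{5}$$

The central path consists of the solutions $w_\mu$ of

$$w=w_c-M\eta,\qquad\eta=\mu b'(w). \tag{6}$$

This system is equivalent to $\eta-P_{\rho,\mu}(w_c-K\eta)=0$. The left-hand side is Lipschitz and strongly monotone with respect to $\langle\cdot,\cdot\rangle$, so $w_\mu$ exists and is unique.

## 6. A proximal interior point algorithm

We put

$$h=c_*\varepsilon^\beta,\qquad\sigma=1-h,\qquad\lambda=\rho/h .$$

Since $2+4/r=2/\beta$, the quotient $h^{2+4/r}/\rho$ equals $c_*^{2/\beta}$ times a constant independent of $\varepsilon$. Also $h^4\le h^{2+4/r}$ for $h\le1$. We can therefore fix $c_*>0$ so small that, for all $\varepsilon\in(0,1]$,

$$h\le\frac12,\qquad C_1\Big(h^2+400\,\frac{h^{2+4/r}}\rho\Big)\le\frac18,\qquad h^2+\|K\|\frac{h^4}\rho\le1. \tag{7}$$

**Algorithm 1.** Set $w^0=(y_a+y_b)/2$, $\ \xi^0=\eta^0=\zeta^0=0$ and $\mu_0=(1+\|w_c-w^0\|^2)/(\rho h)$. For $k=1,2,\dots$:

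1. Put $\mu_k=\sigma\mu_{k-1}$, $\ \delta_k=\sqrt{h\mu_k}$ and $P_k=P_{\lambda,\mu_k}$. Define
$$q^k=w_c-\sigma K\xi^{k-1}+\sigma\lambda\eta^{k-1},\qquad R_k(\zeta)=\zeta-P_k(q^k-hK\zeta).$$
2. Starting from $\zeta^{k-1}$, use Algorithm 2 below to find $\zeta^k$ with $|R_k(\zeta^k)|_K\le h\delta_k$.
3. Put
$$v^k=q^k-hK\zeta^k,\qquad\eta^k=P_k(v^k),\qquad w^k=v^k-\lambda\eta^k,\qquad\xi^k=\sigma\xi^{k-1}+h\zeta^k .$$

Every $w^k$ is strictly feasible. With the residual $f^k=R_k(\zeta^k)$, we have for $k\ge1$

$$\begin{aligned}
\xi^k&=\sigma\xi^{k-1}+h(\eta^k+f^k),\\
w^k&=w_c-K\xi^k-\lambda(\eta^k-\sigma\eta^{k-1}),\qquad \eta^k=\mu_kb'(w^k).
\end{aligned} \tag{8}$$

In comparison with (6), the part $K$ of $M$ acts on an average of the multipliers, while the part $\rho I$ acts on an extrapolation. For $f^k=0$, (8) is a proximal point step for the pair $(\xi,\eta)$ in the metric $|\xi|_K^2+\rho\|\eta\|^2$.

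### 6.1. Scaled norms and the corrector

In this subsection the index $k$ is fixed and omitted. Put

$$J(\zeta)=I+hP'(q-hK\zeta)K .$$

This operator is self-adjoint with respect to $\langle\cdot,\cdot\rangle$, and the operator inequalities below refer to that inner product. We define

$$\|d\|_\zeta^2=\langle J(\zeta)d,d\rangle=|d|_K^2+h\int_QP'(q-hK\zeta)(Kd)^2,\qquad \|f\|_\zeta^*=\langle J(\zeta)^{-1}f,f\rangle^{1/2}.$$

By $P'\le h/\rho$ and (7),

$$I\le J(\zeta)\le h^{-2}I. \tag{9}$$

Pointwise integration of $P'$ gives

$$R(\zeta+d)-R(\zeta)=\bar Jd,\qquad\bar J=\int_0^1J(\zeta+sd)\,ds .$$

Thus $R$ is Lipschitz and strongly monotone with modulus $1$. In particular, it is bijective.

**Algorithm 2.** Given $\zeta_0$, put $R_0=R(\zeta_0)$, $\nu_0=1$ and $i=0$. While $|R(\zeta_i)|_K>h\delta$, compute

$$\nu_{i+1}=\max\Big\{0,\ \nu_i-\frac{\delta}{2\|R_0\|^*_{\zeta_i}}\Big\},\qquad \zeta_{i+1}=\zeta_i-J(\zeta_i)^{-1}\big(R(\zeta_i)-\nu_{i+1}R_0\big),$$

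and increase $i$ by one. Return the last $\zeta_i$.

Each pass through this loop is counted as one Newton step. To solve $Jd=f$, note that $h\rho P'\le1/4$, and put $W=hP'/(1-h\rho P')$ and $\tilde f=f/(1-h\rho P')$. Then

$$(H+W)x=\tilde f,\qquad d=\tilde f-Wx,\qquad Kd=x-\rho d .$$

The operator $H+W$, with a nonnegative function $W$, has the form of the Newton operator in [10]. It belongs to an unconstrained linear-quadratic control problem. A Newton step requires two systems with this operator, and each stopping test requires one system with $W=0$. As in [10], all linear systems are assumed to be solved exactly.

**Lemma 6.1.** *If $\|d\|_\zeta\le\delta$, then $\frac34J(\zeta)\le J(\zeta+d)\le\frac54J(\zeta)$.*

*Proof.* Let $v=q-hK\zeta$, $z=-hKd$ and $E=\{P'(v)z^2>\mu/400\}$. Since $\int_QP'(v)z^2\le h\delta^2=h^2\mu$, we have $|E|\le400h^2$. Lemma 5.1 gives

$$|P'(v+z)-P'(v)|\le\tfrac18P'(v)+\lambda^{-1}1_E .$$

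By Lemma 4.1(b) and (7), for every $\varphi\in L^2(Q)$,

$$|\langle(J(\zeta+d)-J(\zeta))\varphi,\varphi\rangle|\le\frac18\|\varphi\|_\zeta^2+\frac{h^2}\rho C_1\big(\rho+400h^{4/r}\big)|\varphi|_K^2\le\frac14\|\varphi\|_\zeta^2 .\qquad\square$$

**Lemma 6.2.** *Algorithm 2 terminates. If $\zeta$ is its output and $\mathcal G=\langle R(\zeta_0)-R(\zeta),\zeta_0-\zeta\rangle$, then it takes at most*

$$\sqrt{5\mathcal G}/\delta+5+2\ln(1/h)$$

*Newton steps.*

*Proof.* We first show by induction that $\|R(\zeta_i)-\nu_iR_0\|^*_{\zeta_i}\le\delta/4$. This is clear for $i=0$. If it holds for $i$, then

$$\|R(\zeta_i)-\nu R_0\|_{\zeta_i}^*\le\tfrac34\delta\qquad\text{for }\nu_{i+1}\le\nu\le\nu_i. \tag{10}$$

Hence the step $d=\zeta_{i+1}-\zeta_i$ satisfies $\|d\|_{\zeta_i}\le\frac34\delta$. The new residual is $(\bar J-J(\zeta_i))d$. Lemma 6.1 and $\frac14\sqrt{4/3}<\frac13$ yield

$$\|R(\zeta_{i+1})-\nu_{i+1}R_0\|^*_{\zeta_{i+1}}\le\tfrac13\|R(\zeta_i)-\nu_{i+1}R_0\|^*_{\zeta_i}\le\delta/4. \tag{11}$$

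Next, let $\zeta(\nu)=R^{-1}(\nu R_0)$. We claim that $\|\zeta(\nu)-\zeta_i\|_{\zeta_i}\le\delta$ for $\nu_{i+1}\le\nu\le\nu_i$. Otherwise, take $d=s(\zeta(\nu)-\zeta_i)$ with $0<s<1$ and $\|d\|_{\zeta_i}=\delta$. Strict monotonicity and Lemma 6.1 give

$$\langle\nu R_0-R(\zeta_i),d\rangle>\langle R(\zeta_i+d)-R(\zeta_i),d\rangle\ge\tfrac34\delta^2,$$

which contradicts (10).

The function $\phi(\nu)=\langle R_0,\zeta(\nu)\rangle$ is nondecreasing, because $R$ is monotone. Consider a step with $\nu_{i+1}>0$, and put $\Delta_i=\nu_i-\nu_{i+1}=\delta/(2\|R_0\|_{\zeta_i}^*)$. By the claim and Lemma 6.1,

$$\Delta_iR_0=\bar J\big(\zeta(\nu_i)-\zeta(\nu_{i+1})\big)\qquad\text{with }\ \bar J\le\tfrac54J(\zeta_i).$$

Therefore

$$\phi(\nu_i)-\phi(\nu_{i+1})=\Delta_i\langle\bar J^{-1}R_0,R_0\rangle\ge\frac{\delta^2}{5\Delta_i}.$$

Since $\sum\Delta_i\le1$, the number $n$ of such steps satisfies

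$$n^2\le\sum\Delta_i^{-1}\le5\,(\phi(1)-\phi(0))/\delta^2 .$$

One further step gives $\nu_i=0$. By (9) and (11), the stopping test then holds after at most $\lceil2\log_3(1/h)\rceil$ more steps.

It remains to estimate $\phi(1)-\phi(0)=\langle R_0,\zeta_0-\zeta(0)\rangle$. Let $f=R(\zeta)$. From (9) and the stopping test we obtain

$$|\zeta_0-\zeta|_K\le\sqrt{\mathcal G},\qquad|R_0-f|_K\le\sqrt{\mathcal G}/h,\qquad|\zeta-\zeta(0)|_K\le|f|_K\le h\delta .$$

Hence

$$\phi(1)-\phi(0)=\big\langle(R_0-f)+f,\ (\zeta_0-\zeta)+(\zeta-\zeta(0))\big\rangle\le(\sqrt{\mathcal G}+\delta)^2 .$$

Adding the three counts proves the lemma. □

### 6.2. An energy estimate

For $k\ge1$, we introduce the differences

$$a^k=\xi^k-\xi^{k-1},\qquad e^k=\eta^k-\eta^{k-1},\qquad x^k=w^k-w^{k-1},$$

and put

$$\tilde a^k=a^k-\sigma a^{k-1},\qquad\tilde e^k=e^k-\sigma e^{k-1},\qquad g^k=g(w^k,w^{k-1}).$$

For $k=0$, we set $e^0=(w_c-w^0)/(\sigma\lambda)$, and we let $a^0,x^0,\tilde a^0,\tilde e^0,g^0,f^0$ be zero. With these conventions, (8) implies

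$$x^k=-Ka^k-\lambda\tilde e^k\qquad(k\ge0), \tag{12}$$

$$\tilde a^k=h(\zeta^k-\zeta^{k-1})=he^k+h(f^k-f^{k-1})\qquad(k\ge1). \tag{13}$$

The normalized energy and dissipation are

$$V_k=\frac{|a^k|_K^2+\rho\|e^k\|^2}{h^2\mu_k},\qquad \Theta_k=\frac{|\tilde a^k|_K^2+\rho\|\tilde e^k\|^2}{h^3\mu_k}+\frac1{h^2}\int_Qg^k .$$

**Lemma 6.3.** *Let $C_2=18+4|Q|$. Then $V_k\le2C_2$ for all $k$, and $\sum_{k=1}^n\Theta_k\le4+C_2n$ for all $n$.*

*Proof.* Multiply (12) by $2he^k$, and use (13) and $h\lambda=\rho$. This gives

$$2\langle a^k,\tilde a^k\rangle+2\rho(e^k,\tilde e^k)+2h(x^k,e^k)=2h\langle a^k,f^k-f^{k-1}\rangle. \tag{14}$$

The first term equals $|a^k|_K^2-\sigma^2|a^{k-1}|_K^2+|\tilde a^k|_K^2$, and the second is expanded in the same way.

For the third term, Lemma 5.2(b) and $\mu_{k-1}\le2\mu_k$ yield pointwise

$$x^ke^k=\mu_kg^k-h\mu_{k-1}b'(w^{k-1})x^k\ge\mu_k\big(g^k-2h\sqrt{g^k}\big)\ge\mu_k\big(\tfrac12g^k-2h^2\big).$$

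The stopping test gives $|f^k-f^{k-1}|_K\le3h\sqrt{\mu_k}$. So the right-hand side of (14) is at most

$$6h^3\mu_k\sqrt{V_k}\le h^3\mu_k\big(\tfrac12V_k+18\big).$$

Dividing (14) by $h^2\mu_k$ and using $\mu_k=\sigma\mu_{k-1}$, we arrive at

$$\Big(1-\frac h2\Big)V_k+h\Theta_k\le(1-h)V_{k-1}+hC_2 .$$

The choice of $\mu_0$ ensures $V_0\le h/\sigma^2\le4h$. The first claim now follows by induction and the second by summation. □

The dissipation also controls the quality of the starting point of the corrector.

**Lemma 6.4.** *In iteration $k$, the quantity $\mathcal G$ of Lemma 6.2 satisfies*

$$\sqrt{\mathcal G}\le C\delta_k(1+\Theta_k+\Theta_{k-1}).$$

*Proof.* Write $\Theta=\Theta_k+\Theta_{k-1}$, $\mu=\mu_k$ and $z=K\tilde a^k$. By (13),

$$h\mathcal G=h^{-1}|\tilde a^k|_K^2+\int_Q\Psi,\qquad\Psi=\big(P_k(v^k+z)-P_k(v^k)\big)z .$$

The first term is at most $h^2\mu\Theta$. Everywhere we have $\Psi\le z^2/\lambda$.

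Let $E=\{g^k+g^{k-1}>10^{-5}\}$, so that $|E|\le10^5h^2\Theta$. Lemma 4.1(b), (7) and $2/r\le1$ give

$$\int_E\Psi\le\frac h\rho C_1\big(\rho+|E|^{2/r}\big)h^3\mu\Theta\le Ch^2\mu\,\Theta(1+\Theta).$$

On $Q\setminus E$, we use (12) for $k$ and $k-1$ to write $z=z_1+z_2$ with

$$z_1=-x^k+\sigma x^{k-1},\qquad z_2=-\lambda(\tilde e^k-\sigma\tilde e^{k-1}).$$

At points where $|z_1|\le|z_2|$, we have $\Psi\le4z_2^2/\lambda$. Moreover, $\|z_2\|^2/\lambda\le2h^2\mu\Theta$.

At the remaining points of $Q\setminus E$, Lemmas 5.1 and 5.2(c) give

$$P_k'(v^k)z^2\le4\mu b''(w^k)z_1^2\le64\mu(g^k+g^{k-1})\le\mu/400 .$$

Hence Lemma 5.1 applies along the segment from $v^k$ to $v^k+z$. It shows that $\Psi\le72\mu(g^k+g^{k-1})$ at these points.

Altogether, $\int_{Q\setminus E}\Psi\le80h^2\mu\Theta$. The claim follows because $h^2\mu=h\delta_k^2$. □

### 6.3. Convergence

To obtain convergence in the maximum norm, we apply $m=\lceil r/2\rceil$ smoothing steps to the iterate that is to be returned. Starting from $\eta_0=\eta^k$, compute

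$$v_j=w_c-K_0\eta_{j-1},\qquad\eta_j=P_{\rho_0,\mu_k}(v_j),\qquad w_j=v_j-\rho_0\eta_j,\qquad j=1,\dots,m .$$

Put $\hat w^k=w_m$. This function is strictly feasible, and each of the $m$ steps costs one application of $M$.

**Theorem 6.5.** *Let the assumptions of Section 2 hold, in particular $0<\varepsilon\le1$ and (2). Algorithm 1, with*

$$\sigma=1-c_*\varepsilon^\beta\qquad\text{and}\qquad\mu_k=\mu_0\sigma^k,$$

*has the following properties.*

(i) *For $k\ge1$, the controls $u^k=Dw^k$ are feasible for (P), and*

$$\|u^k-\bar u\|+\|w^k-\bar w\|\le C\sqrt{\mu_0}\,\sigma^{k/2},\qquad F(w^k)-F(\bar w)\le C\mu_0\sigma^k .$$

(ii) *For $k\ge1$, the smoothed iterates satisfy*

$$\|\hat w^k-\bar w\|_\infty\le C\varepsilon^{1-2m}\sqrt{\mu_0}\,\sigma^{k/2}.$$

(iii) *For every $n$, the first $n$ iterations together take at most $Cn\ln(2/\varepsilon)$ Newton steps.*

*Consequently, let $0<\tau\le1$ and $L=1+\|y_d\|_{L^2(\Omega)}+\|y_a\|_\infty+\|y_b\|_\infty$. Then $\|u^k-\bar u\|+\|\hat w^k-\bar w\|_\infty\le\tau$ is reached after at most*

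$$C\,\varepsilon^{-\beta}\,\ln\frac2\varepsilon\,\ln\frac{2L}{\varepsilon\tau}$$

*Newton steps.*

*Proof.* (i) From (8) we obtain

$$\eta^k-\xi^k=\frac\sigma ha^k-f^k,\qquad\lambda(\eta^k-\sigma\eta^{k-1})=\rho\eta^k+\sigma\lambda e^k .$$

Therefore

$$w^k=w_c-M\eta^k+\psi,\qquad\psi=\frac\sigma h\big(Ka^k-\rho e^k\big)-Kf^k .$$

Since $(M\varphi,\varphi)=|\varphi|_K^2+\rho\|\varphi\|^2$, the Cauchy–Schwarz inequality gives

$$(\psi,\varphi)\le\sqrt{\mu_k}\,\big(\sqrt{V_k}+1\big)\,(M\varphi,\varphi)^{1/2}\qquad\text{for all }\varphi .$$

Taking $\varphi=H\psi$ and using Lemma 6.3, we find $\|\psi\|_H\le C\sqrt{\mu_k}$.

By (3), we have $\psi=(w^k-\bar w)+M(\eta^k-\bar\eta)$. We expand $\|\psi\|_H^2$ and estimate the mixed term by (5). This gives

$$\|w^k-\bar w\|_H^2+\big(M(\eta^k-\bar\eta),\eta^k-\bar\eta\big)\le\|\psi\|_H^2+2\mu_k|Q|\le C\mu_k. \tag{15}$$

The first estimate in (i) follows, since $\kappa\|Dw\|^2\le\|w\|_H^2$ and $\|G+\varepsilon I\|\le C$. For the second, convexity and Lemma 5.2(a) yield

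$$F(w^k)-F(\bar w)\le(H\psi-\eta^k,w^k-\bar w)\le C\mu_k .$$

(ii) By (15) and Lemma 4.1(a), $\|\eta_0-\bar\eta\|\le C\varepsilon^{-1}\sqrt{\mu_k}$. By (3),

$$(w_j-\bar w)+\rho_0(\eta_j-\bar\eta)=-K_0(\eta_{j-1}-\bar\eta).$$

Squaring and using (5), we obtain almost everywhere

$$(w_j-\bar w)^2+\rho_0^2(\eta_j-\bar\eta)^2\le\big(K_0(\eta_{j-1}-\bar\eta)\big)^2+2\rho_0\mu_k .$$

Let $p_0=2$ and $p_j=p_{j-1}^+$. Lemma 4.1(c) and induction give

$$\|w_j-\bar w\|_{p_j}+\rho_0\|\eta_j-\bar\eta\|_{p_j}\le C\varepsilon^{1-2j}\sqrt{\mu_k},\qquad j=1,\dots,m .$$

Since $m\ge r/2$, we have $p_m=\infty$.

(iii) By Lemmas 6.2 and 6.4, iteration $k$ takes at most $C(1+\Theta_k+\Theta_{k-1})+2\ln(1/h)$ Newton steps. Summing over $k$ and applying Lemma 6.3 proves the claim.

Finally, $\mu_0\le CL^2\varepsilon^{-3}$ and $\sigma^k\le e^{-hk}$. By (i) and (ii), the accuracy $\tau$ is therefore reached within $Ch^{-1}\ln(2L/(\varepsilon\tau))$ iterations. Now apply (iii). □

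**Remark 6.6.** The theorem counts linear systems in function space. It does not address discretization errors or the case $\varepsilon=0$, and we do not claim that $\beta$ is optimal.

## 7. An example for short-step methods

Let $\Gamma\ge1$. We call two strictly feasible functions *$\Gamma$-close* if the ratios of their lower slacks and of their upper slacks lie in $[1/\Gamma,\Gamma]$ almost everywhere.

Suppose that each iterate of a method is $\Gamma$-close to its central point and to the next iterate. Then consecutive central points are $\Gamma^3$-close. In the analysis of [10], consecutive central points are $2$-close; see Lemma 6.4 and inequality (47) there. We show that such methods cannot achieve the rate of Theorem 6.5 uniformly in the bounds.

Take $|\Omega|=T=\kappa=1$, $A=I$, $c_0=\alpha=0$ and $y_d=0$, in any dimension. Let

$$y_a=\chi(t)-1,\qquad y_b=\chi(t)+3 .$$

Here $\chi:[0,1]\to[0,4]$ is continuous, vanishes outside a set of measure at most $\varepsilon^4$, and attains both $0$ and $4$ in every interval of length $\varepsilon^2$. A finite sum of narrow hat functions has these properties. Put $\mu^*=10^{-2}$ and $\mu_*=10^{-11}$.

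**Proposition 7.1.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds in this example for $\varepsilon\le\varepsilon_0$. If $\mu^*=\mu_0>\mu_1>\dots>\mu_n>0$, $\ \mu_n\le\mu_*$, and consecutive central points $w_{\mu_k}$ are $\Gamma$-close, then*

$$n\ge\frac{\mu^*}{512\,\Gamma\varepsilon}.$$

*Proof.* We may assume $\Gamma\varepsilon\le2$, since otherwise the claim is trivial. We also require $32\varepsilon_0^2\le\mu_*$.

Equation (6) can be solved within the functions that depend on $t$ alone. By uniqueness, the central path consists of such functions. For $0<\mu\le\mu^*$, let $w=w_\mu$, $\eta=\mu b'(w)$, $u=Dw$ and $y=Gu$. A dot denotes the time derivative. Equation (6) becomes

$$\dot y=u,\qquad u+p+\varepsilon\eta=0,\qquad p(t)=y(1)+\int_t^1\eta .$$

The function $z_\mu=w+\varepsilon^2\eta=y-\varepsilon p$ therefore satisfies

$$\dot z_\mu=u+\varepsilon\eta=-p,\qquad\ddot z_\mu=\eta=P(z_\mu-\chi),$$

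where $P=P_{\varepsilon^2,\mu}$ now refers to the fixed interval $(-1,3)$.

*Step 1: upper bounds.* We have $Hw=-\eta$ and $\|H\|\le2\varepsilon^{-2}$, and $\chi$ is feasible. Lemma 5.2(a) gives $\|w\|_H^2\le\mu+\|w\|_H\|\chi\|_H$. Hence $\|w\|_H^2\le2\mu+32\varepsilon^2$. Using $\|u\|\le\|w\|_H$ and $\varepsilon\|\eta\|\le\sqrt2\|w\|_H$, we obtain

$$\|z_\mu\|_\infty\le\|z_\mu\|+\|\dot z_\mu\|\le6\sqrt{2\mu+32\varepsilon^2}\le1. \tag{16}$$

In particular, $\|z_{\mu_n}\|_\infty\le\mu^*/128$.

*Step 2: the path moves by a fixed amount.* Let $\mu=\mu^*$. As $\varepsilon\to0$, the value $P(1/2)$ tends to $-4\mu^*/15$. Thus $P(1/2)\le-\mu^*/4$ if $\varepsilon_0$ is small enough.

If $\|z_{\mu^*}\|_\infty\le1/2$, then $\chi\ge0$ and the monotonicity of $P$ give $\ddot z_{\mu^*}\le-\mu^*/4$. Hence

$$z_{\mu^*}(\tfrac12)-\tfrac12\big(z_{\mu^*}(0)+z_{\mu^*}(1)\big)\ge\mu^*/32 .$$

In either case $\|z_{\mu^*}\|_\infty\ge\mu^*/64$, and so

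$$\|z_{\mu_0}-z_{\mu_n}\|_\infty\ge\mu^*/128. \tag{17}$$

*Step 3: each step is short.* Let $\mu>\mu'$ be consecutive parameters. By (16) and the choice of $\chi$, every interval of length $\varepsilon^2$ contains a point where $z_\mu=y_a$. At such a point, the lower slack $s$ of $w_\mu$ satisfies

$$s=\varepsilon^2\mu\Big(\frac1s-\frac1{4-s}\Big).$$

Thus $s\le\varepsilon$ and $\varepsilon^2\mu/s\le2s$.

All functions involved are continuous, so the lower slack $s'$ of $w_{\mu'}$ at this point lies in $[s/\Gamma,\Gamma s]$. In particular $s'\le2$, and

$$z_{\mu'}-z_\mu=s'-\varepsilon^2\mu'\Big(\frac1{s'}-\frac1{4-s'}\Big)\in[-2\Gamma\varepsilon,\ \Gamma\varepsilon].$$

By (16), each of $z_\mu$ and $z_{\mu'}$ varies by at most $\varepsilon$ on an interval of length $\varepsilon^2$. Hence $\|z_\mu-z_{\mu'}\|_\infty\le4\Gamma\varepsilon$. Summing over the $n$ steps and comparing with (17) finishes the proof. □

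For a fixed reduction factor $\sigma$, the proposition forces $1-\sigma=O(\Gamma\varepsilon)$. On the same problems, Algorithm 1 works with $1-\sigma=c_*\varepsilon^\beta$, and the size $L$ of the data stays bounded.

## References

[1] B. Azmi and A. De Marchi. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.

[2] E. Casas. Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations. *SIAM J. Control Optim.*, 35:1297–1327, 1997.

[3] P. Dvurechensky and Yu. Nesterov. Global performance guarantees of second-order methods for unconstrained convex minimization. CORE Discussion Paper 2018/32, 2018.

[4] M. P. Friedlander and D. Orban. A primal-dual regularized interior-point method for convex quadratic programs. *Math. Program. Comput.*, 4:71–107, 2012.

[5] F. Kruse and M. Ulbrich. A self-concordant interior point approach for optimal control with state constraints. *SIAM J. Optim.*, 25:770–806, 2015.

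[6] E. Laude. All roads lead to Rome: Path-following augmented Lagrangian methods via Bregman proximal regularization. arXiv:2602.15710, 2026.

[7] C. Meyer, A. Rösch, and F. Tröltzsch. Optimal control of PDEs with regularized pointwise state constraints. *Comput. Optim. Appl.*, 33:209–228, 2006.

[8] Yu. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[9] S. Pougkakiotis and J. Gondzio. An interior point-proximal method of multipliers for convex quadratic programming. *Comput. Optim. Appl.*, 78:307–351, 2021.

[10] U. Prüfert and F. Tröltzsch. An interior point method for a parabolic optimal control problem with regularized pointwise state constraints. *ZAMM*, 87:564–589, 2007. Numbers of statements refer to the preprint version.

[11] U. Prüfert, F. Tröltzsch, and M. Weiser. The convergence of an interior point method for an elliptic control problem with mixed control-state constraints. *Comput. Optim. Appl.*, 39:183–218, 2008.

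[12] J.-P. Raymond and H. Zidani. Pontryagin's principle for state-constrained control problems governed by parabolic equations with unbounded controls. *SIAM J. Control Optim.*, 36:1853–1879, 1998.

[13] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14:877–898, 1976.

[14] A. Schiela. An interior point method in function space for the efficient solution of state constrained optimal control problems. *Math. Program.*, 138:83–114, 2013.

[15] A. Schiela and M. Weiser. Superlinear convergence of the control reduced interior point method for PDE constrained optimization. *Comput. Optim. Appl.*, 39:369–393, 2008.

[16] M. Ulbrich and S. Ulbrich. Primal-dual interior-point methods for PDE-constrained optimization. *Math. Program.*, 117:435–485, 2009.

[17] D. Wachsmuth. A globalized inexact semismooth Newton method for strongly convex optimal control problems. arXiv:2503.21612, 2025.

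[18] M. Weiser, T. Gänzler, and A. Schiela. A control reduced primal interior point method for a class of control constrained optimal control problems. *Comput. Optim. Appl.*, 41:127–145, 2008.
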